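# Mask or Token: Provable Limits on What Any Rate Matrix Gains over Masked Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Absorbing discrete diffusion usually sends each token to a reserved mask symbol. Liang et al. (2025) also allow the mask to be an ordinary token, and their guarantee improves as that token becomes more likely. We ask how much this choice, or any other choice of rate matrix, can gain over a reserved mask on a given data distribution. We measure the ELBO gap of the best factorized sampler under randomly shifted, data-independent schedules.

Let $\mathcal I_0$ be the mutual information between two random halves of a data sequence of length $d$. At fixed accuracy, a reserved mask is known to need only $\widetilde O(1+\mathcal I_0)$ steps. We prove that **every fixed rate matrix needs $\widetilde\Omega(\mathcal I_0^2/d)$ steps on every distribution**, so the speedup over masking never exceeds $\widetilde O(\sqrt d)$.

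For absorption into a token, and more generally for resampling noise, we determine the largest possible error reduction up to universal constants. It is $1/(\alpha\log(e/\alpha))$, where $\alpha=\min\{1,\mathcal I_0/d\}$. If the mask token always has conditional probability at least $\beta$, the reduction is at most of order $1/(\beta\log(e/\beta))$, which is also attained. A large gain therefore requires a mask token that is rare in some contexts.

## 1 Introduction

The rate matrix of the forward process is a main design choice in a discrete diffusion model. Common options are absorption into a mask, uniform noise, and noise matched to the token frequencies [1, 2, 3, 4].

Liang, Huang, Lai, Shroff and Liang [5] proved that $\widetilde O(d/\varepsilon)$ steps of $\tau$-leaping suffice under the absorbing rate matrix. To remove early stopping, they let the mask be a token that occurs in the data. Their step bound then decreases with a parameter $\gamma$ measuring how likely that token is, and they interpret this as faster generation with a likely mask.

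Later guarantees adapt to the dependence in the data, both for a reserved mask [6, 7, 8] and for other noise [9, 10, 11]. Wainwright [10] also constructed distributions on which two noise distributions differ in sampling complexity by a factor of order $\sqrt d$. Upper bounds and examples, however, do not show how large the advantage of a good rate matrix can be. This leads to our question:

> *On a given data distribution, how much can be gained by absorbing into a real token, or by using any other rate matrix, in place of a reserved mask?*

| Rate matrix | Error at step size $h$ | Constants | Result |
|---|---|---|---|
| Reserved mask | $\lesssim h\,\mathcal I_0$ | universal | [8]; Proposition 1 |
| Arbitrary | $\gtrsim h\,\mathcal I_0^2/(d\log(e+d/\mathcal I_0))$ | depend on the matrix | Theorem 1 |
| No data token reaches another | $\gtrsim h\,\mathcal I_0$ | depend on the matrix | Theorem 1 |
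| Any resampling noise | $\gtrsim h\,\mathcal I_0\,\alpha\log(e/\alpha)$, sharp | universal | Theorems 2, 4 |
| Mask token of conditional probability $\ge\beta$ | $\gtrsim h\,\mathcal I_0\,\beta\log(e/\beta)$, sharp | universal | Theorems 3, 4 |

**Table 1.** Bounds on the expected factorization error, with $\alpha=\min\{1,\mathcal I_0/d\}$. The first row omits a small endpoint term.

### 1.1 Our Contributions

1. **A lower bound for every rate matrix.** We bound the error from below on each individual distribution, without assuming symmetry, reversibility or irreducibility. If some rate matrix reaches error $\varepsilon$ in $N$ steps, a reserved mask does so in $\widetilde O(\sqrt{dN/\varepsilon})$ steps. To our knowledge, no such comparison was known.
2. **The sharp law for absorption into a token.** For resampling noise we obtain the exact order of the best possible gain, including its logarithm. The constants do not depend on the vocabulary size, and the noise may be chosen with knowledge of the data.
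3. **The role of a likely mask.** The likely-mask assumption of [5] caps the gain. On one binary distribution, absorbing into the rarer token takes $O(\log^2 d)$ steps, while absorbing into the more common token takes $\Omega(\sqrt d)$.
4. **New techniques.** We prove a reverse data-processing inequality for arbitrary finite rate matrices. We also prove an inequality that recovers the dependence in the data from two overlapping ranges of noise levels.

## 2 Preliminaries of Discrete Diffusion Models

The **forward process** starts from $X_0\sim q_0$ on $[S]^d$, with $S\ge2$. Its coordinates evolve independently under a rate matrix $Q$ on a finite set $\mathcal A\supseteq[S]$. We call the elements of $[S]$ data tokens and write $P_t=e^{tQ}$. Throughout, $Q$ has exactly one closed communicating class, so $P_t\to\mathbf 1\pi^\top$ for a distribution $\pi$. Let $X_\infty\sim\pi^{\otimes d}$ be independent of the process.

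A **resampling matrix** has the form
$$Q_\pi=\mathbf 1\pi^\top-\mathrm{Id}.$$
A point mass $\pi$ outside $[S]$ gives the *reserved mask*. A point mass inside $[S]$ gives the *in-vocabulary mask* of [5]. Uniform and frequency-matched noise are also of this form.

A **factorized sampler** uses a schedule $\mathcal T$ of times $0=t_0<\dots<t_N=\infty$. It moves from $t_k$ to $t_{k-1}$ by drawing all coordinates independently given the current sequence. The $\tau$-leaping, Euler and ancestral updates have this form. A product initialization at a finite time counts as the step from $\infty$.

Write $\mathrm{TC}(U\mid W)=\sum_iH(U^i\mid W)-H(U\mid W)$. By the chain rule, the KL divergence from the true law of $(X_{t_N},\dots,X_{t_0})$ to the law produced by any factorized sampler is at least
$$\mathcal E(\mathcal T)=\sum_{k=1}^N\mathrm{TC}(X_{t_{k-1}}\mid X_{t_k}).$$
Equality holds for the sampler that starts from $\pi^{\otimes d}$ and uses exact conditional marginals. Thus the **factorization error** $\mathcal E$ is the smallest possible excess of the expected negative ELBO over $H(X_0)$. It also bounds the output KL divergence of that exact sampler.

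We measure **step sizes** in the clock $\tau(t)=\log(e^t-1)$. Equal steps in $\tau$ are comparable to the steps proportional to $\min\{1,t\}$ used in [5]. For $h\in(0,1]$, a random schedule is **$h$-spread** if every interval of $\tau$-length $h/2$ contains a schedule point with probability at most $1/2$.

The basic example is the grid $\mathcal T_{h,L}$, for $L\ge1$. It consists of $0$, $\infty$, and the times with
$$\tau(t)\in h(\omega+\mathbb Z)\cap[-L,L],\qquad\omega\sim\mathrm{Unif}[0,1).$$
It is $h$-spread and has at most $2L/h+2$ steps. Randomly shifted linear and cosine schedules with $N$ steps are $(1/N)$-spread, since their time variables in $[0,1]$ are 1-Lipschitz in $\tau$.

Finally, the **split information** of a random vector $U$ is
$$\mathcal I(U)=\mathbb E_B\,I(U^B;U^{B^c})=2\,\mathbb E_BH(U^B)-H(U),$$
where $B$ is a uniformly random set of coordinates. It is a variant of the complexity measure of Tononi, Sporns and Edelman [12]. We put $\mathcal I_0=\mathcal I(X_0)\le\frac d2\log S$ and assume $\mathcal I_0>0$.

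## 3 Main Results

### 3.1 The Reserved Mask as a Baseline

**Proposition 1.** *For the reserved mask and every shift $\omega$,*
$$\mathcal E(\mathcal T_{h,L})\le2h\,\mathcal I_0+6de^{-L}\log S.$$

Hence $\widetilde O(1+\mathcal I_0/\varepsilon)$ steps give error $\varepsilon$. This is a form of the guarantee of Dmitriev, Huang and Wei [8], whose effective total correlation equals $\mathcal I_0$ up to constants. A short proof is included in Appendix B.

### 3.2 A Lower Bound for Every Rate Matrix

**Theorem 1.** *For every $Q$ there is $c_Q>0$ such that, for every $d$, every $q_0$ and every $h$-spread schedule,*
$$\mathbb E\,\mathcal E(\mathcal T)\ge c_Q\,h\,\frac{\mathcal I_0^2}{d\log(e+d/\mathcal I_0)}.$$
*If no data token can reach a different data token under $Q$, then $\mathbb E\,\mathcal E(\mathcal T)\ge c_Q\,h\,\mathcal I_0$.*

**Corollary 1.** *Fix $Q$ and let $\varepsilon\in(0,1)$. Suppose that a $(1/N)$-spread schedule has expected error at most $\varepsilon$ on $q_0$. Then the reserved mask reaches error $\varepsilon$ on $q_0$ in $\widetilde O(\sqrt{dN/\varepsilon})$ steps.*

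Up to logarithms, the cost of masking is thus at most the geometric mean of its competitor's cost $N$ and the worst-case cost $d/\varepsilon$. The second part of Theorem 1 covers multi-stage masks and token-dependent masking rates. Both proofs are in Appendix C.

When $\mathcal I_0\asymp d$, every rate matrix needs $\Omega(d/\varepsilon)$ steps on such schedules. This regime is common. For a stationary Markov chain along the sequence, the chain rule gives $\mathcal I_0\ge\frac{d-2}2I(X_0^2;X_0^3\mid X_0^1)$. Whenever this conditional information is positive, no change of rate matrix improves the linear dependence on $d$.

### 3.3 Sharp Bounds When the Mask Is a Token

**Theorem 2.** *There is a universal $c>0$ such that, for every resampling matrix, every $q_0$ and every $h$-spread schedule,*
$$\mathbb E\,\mathcal E(\mathcal T)\ge c\,h\,\mathcal I_0\,\alpha\log(e/\alpha),\qquad\alpha=\min\{1,\mathcal I_0/d\}.$$

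The logarithm now appears in the numerator. A second bound applies when the noise consists of tokens that are plausible in every context.

**Assumption 1.** For some $\beta\in(0,1]$, almost surely, $q_0^i(a\mid X_0^{-i})\ge\beta\pi(a)$ for all $i\in[d]$ and $a\in[S]$.

Assumption 4 of [5] requires the mask token to be at least $\gamma$ times as likely as any other token in each context. It implies Assumption 1 with $\beta=\gamma/(\gamma+S-1)$. The reserved mask satisfies Assumption 1 with $\beta=1$.

**Theorem 3.** *In the setting of Theorem 2, Assumption 1 implies*
$$\mathbb E\,\mathcal E(\mathcal T)\ge c\,h\,\mathcal I_0\,\beta\log(e/\beta).$$

For fixed $\gamma$ and $S$, a likely mask therefore gains at most a constant factor over a reserved one, on every distribution. This is consistent with the upper bounds in [5], but their improvement with $\gamma$ does not indicate a growing advantage over a reserved mask. Theorems 2 and 3 are proved in Appendix D.

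### 3.4 Tightness

**Theorem 4.** *Suppose $Q(b,a)>0$ for distinct data tokens $a,b$. For every even $d$ and $\rho\in(0,1/4]$, there is a distribution $q_0$ on $\{a,b\}^d$ such that:*

1. *$\mathcal I_0\asymp d\rho$;*
2. *in every context, $a$ has conditional probability at least $\rho$, and $b$ at least $1/3$;*
3. *for all $h\in(0,1]$, $L\ge1$ and every shift,*
$$\mathcal E(\mathcal T_{h,L})\le C_Q\,h\,d\rho^2\log(1/\rho)+C_Q\,de^{-c_QL}.$$

The proof is in Appendix E. Taking $S=2$, the mask $a$ and large $L$ shows that Theorems 2 and 3 are sharp up to universal constants. Theorem 1 is sharp up to two logarithmic factors for every matrix with a direct jump between data tokens.

Now take $\rho=d^{-1/2}$ and fix the accuracy. Absorbing into $a$ takes $O(\log^2d)$ steps. By Theorem 3, absorbing into $b$, or into a reserved mask, requires $N=\Omega(\sqrt d)$ on every $(1/N)$-spread schedule.

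**Scope of the lower bounds.** They concern the ELBO gap, and the output KL divergence can be smaller.

Some condition on the schedule is necessary. For a uniform Reed–Solomon codeword of dimension $d/2$, we have $\mathcal I_0\asymp d\log S$. Yet three reserved-mask steps with breakpoints $e^{-t}=\frac12\pm\sqrt{(\log d)/d}$ have error $O(\sqrt{d\log d}\log S)$, because with high probability only the middle step contributes. The spread condition excludes this kind of tuning.

## 4 Overview of Key Proof Techniques

Let $M_i(s)$ be the posterior of $X_0^i$ given the other coordinates at time $s$. It is a martingale as $s$ decreases. For a convex function $\Phi$, let $J_s(\Phi)$ be the rate at which $\sum_i\mathbb E\Phi(M_i(s))$ then grows. Let $\phi_t(m)$ be the negative entropy of $mP_t$. The error is
$$\mathcal E(\mathcal T)=\int_0^\infty J_s(\phi_{\lfloor s\rfloor}-\phi_s)\,ds,$$
where $\lfloor s\rfloor$ is the last schedule point before $s$. This is a form of the exact representations in [9, 10].

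**From a random half to a time delay (Lemma 2).** Discarding half of the coordinates loses no more information than running the forward process for a constant time $t_*$. This yields
$$\mathcal I_0\le\int_0^\infty J_s(\phi_{(s-t_*)_+}-\phi_s)\,ds.$$
Both integrals involve the same functional $J_s$. It remains to compare second derivatives of functions of a single token's distribution.

**Reverse data processing with a cutoff (Lemma 4).** If all token probabilities exceed $\zeta$, this comparison costs a factor $O(1/\zeta)$ beyond the step size. We charge the rarer tokens to a convex function of size $O(\zeta\log(e/\zeta))$. That function does not depend on time, so its increments telescope. Optimizing $\zeta$ gives Theorem 1.

**Overlapping noise ranges (Lemma 5).** Small errors on two adjacent ranges of noise can coexist with large split information. Once the ranges overlap, they control it, at a cost inversely proportional to the overlap. Each of logarithmically many locations of the overlap then forces its own contribution to the error. This gives the sharp logarithm in Theorems 2 and 3.

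**Why a rare mask helps.** A true occurrence of a rare mask token is hidden among the masks created by noise until late in generation. By then its context is mostly known. The process thus generates dependent tokens in an order, even though all positions share one schedule.

## 5 Related Works

**Absorbing discrete diffusion.** The absorbing kernel was introduced in [1], with continuous-time and score-based formulations in [2, 3]. The in-vocabulary setting and the likely-mask condition studied here come from [5]. The subsequent analysis in [13] assumes that the mask does not occur in the data.

**Adaptive convergence guarantees.** Exact error formulas for a reserved mask appear in [6, 7], and the effective total correlation in [8]. The works [9, 10, 11] give bounds in terms of dual total correlation for other noise, and [10] also treats total correlation. Lemma 1 restates the error representation of [9, 10]. Differentiating entropy through leave-one-out posteriors goes back at least to the generalized area theorem [14]. Chen and Wang [11] use a reverse data-processing inequality to prove upper bounds.

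**Separations and lower bounds.** The closest work is Wainwright's [10], which shows by example that the noise distribution can matter by a factor of order $\sqrt d$. The existence of such gaps is due to that work. Our contribution is the converse relative to a reserved mask, for all distributions and all rate matrices, together with its sharp form. The lower bound in [8] concerns uniform $\tau$-leaping. The oracle lower bounds in [6, 11] allow general algorithms but concern particular hard families.

## 6 Conclusion

For factorized samplers on spread schedules, no fixed rate matrix improves on masking by more than $\widetilde O(\sqrt d)$ at a fixed ELBO gap. Absorption into a rare token achieves this order, and a likely mask gains at most a constant. Two questions remain for general rate matrices: the exact logarithmic factor, and the correct power of $\mathcal I_0/d$ when data tokens reach one another only through auxiliary states.

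## Appendix A: Notation and Basic Identities

Logarithms are natural and $\bar t=\min\{t,1\}$. For a distribution $m$ on $[S]$, extended by zero to $\mathcal A$, put
$$\phi_t(m)=\sum_{y\in\mathcal A}(mP_t)_y\log(mP_t)_y,\qquad\psi_t=-\partial_t\phi_t\quad(t>0).$$
We write $\Phi\preceq\Psi$ if $\Psi-\Phi$ is convex. All functions below are continuous on the simplex and $C^1$ on each open face. Their convexity can therefore be checked in the interior.

Fix an interior $m$ and a direction $v\in\mathbb R^S$ whose entries sum to zero. Let $(\xi_t)$ be the one-token chain started from $m$. Put $w_t=mP_t$ and $f_t=(vP_t)/w_t$, with $0/0=0$. The second derivatives of $\phi_t$ and $\psi_t$ at $m$ along $v$ are, respectively,
$$F_t=\mathbb Ef_t(\xi_t)^2,\qquad\kappa_t=-\partial_tF_t=\sum_{x\ne y}w_t(x)Q(x,y)\big(f_t(x)-f_t(y)\big)^2.$$
For $r\le t$, Bayes' rule gives $f_t(\xi_t)=\mathbb E[f_r(\xi_r)\mid\xi_t]$, so
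$$F_r-F_t=\mathbb E\big(f_r(\xi_r)-f_t(\xi_t)\big)^2.\tag{1}$$
In particular, $\psi_t$ and $\phi_r-\phi_t$ are convex.

With $B$ an independent uniformly random set of coordinates, define
$$M_i(s)=\mathbb P(X_0^i=\cdot\mid X_s^{-i}),\qquad\widetilde M_i(s)=\mathbb P(X_0^i=\cdot\mid B,X_s^{B\setminus\{i\}}),$$
$$J_s(\Phi)=-\frac d{ds}\sum_i\mathbb E\,\Phi(M_i(s)).$$
The zero pattern of $P_s$ is constant on $(0,\infty)$. Hence the sum is $C^1$ there, and it is continuous on $[0,\infty]$. The functional $J_s$ is linear. By Jensen's inequality, $\Phi\preceq\Psi$ implies $J_s(\Phi)\le J_s(\Psi)$.

The supporting lemmas stated in the appendices are proved in Appendix F.

**Lemma 1 (Error representation).** *For $0\le t<t'\le\infty$,*
$$\mathrm{TC}(X_t\mid X_{t'})=\int_t^{t'}J_s(\phi_t-\phi_s)\,ds.$$

**Lemma 2 (Time delay).** *For $t>0$,*
$$-\frac d{dt}\mathcal I(X_t)=\sum_i\mathbb E\big[\psi_t(M_i(t))-\psi_t(\widetilde M_i(t))\big].\tag{2}$$
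*If $P_{t_*}(x,y)\ge\pi(y)/2$ for all $x,y$, then for $t\ge0$,*
$$\mathcal I(X_t)\le\int_t^\infty J_s\big(\phi_{\max\{t,s-t_*\}}-\phi_s\big)\,ds.\tag{3}$$
*For the reserved mask and $t_*=\log2$, equality holds.*

Define $s^-$ by $\tau(s^-)=\tau(s)-h/2$. An $h$-spread schedule has $\lfloor s\rfloor\le s^-$ with probability at least $1/2$. Lemma 1 and Tonelli's theorem give
$$\mathbb E\,\mathcal E(\mathcal T)\ge\frac12\int_0^\infty J_s(\phi_{s^-}-\phi_s)\,ds.\tag{4}$$

We use two further elementary facts. For a Markov chain $A'-A-C-C'$, the chain rule gives
$$I(A;C\mid A',C')=I(A;C)-I(A';C)-I(A;C')+I(A';C').\tag{5}$$
Since $H(X_t)\ge H(X_t\mid X_0)$, the two end steps of any schedule cost at most
$$\sum_i\big[H(X_0^i\mid X_{t_1}^i)+I(X_0^i;X_{t_{N-1}}^i)\big].\tag{6}$$

## Appendix B: Proof of Proposition 1

For the reserved mask, $\phi_t-e^{-t}\phi_0$ is constant in $m$. The equality case of Lemma 2 gives
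$$\mathcal I_0=\int_0^\infty\min\{e^{-s},1-e^{-s}\}\,J_s(\phi_0)\,ds.$$
On an interior step, $\tau(s)-\tau(\lfloor s\rfloor)\le h$, so
$$e^{-\lfloor s\rfloor}-e^{-s}\le(e^h-1)\min\{e^{-s},1-e^{-s}\}.$$
By Lemma 1, the interior steps cost at most $2h\mathcal I_0$. Both $1-e^{-t_1}$ and $e^{-t_{N-1}}$ are at most $e^{1-L}$. Thus (6) is at most $2de^{1-L}\log S$. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

Since $P_t\to\mathbf 1\pi^\top$, we can fix $t_*\ge1$ as in Lemma 2. Implicit constants in this appendix depend only on $Q$. Let $\mathrm{dist}(x,y)$ be the least number of jumps from $x$ to $y$.

**Lemma 3 (One-token estimates).**

- **(a)** *If $y$ is reachable from $x$, then $P_t(x,y)\asymp t^{\mathrm{dist}(x,y)}$ for $0<t\le2$.*
- **(b)** *If $t>0$, $r\ge0$ and $t-t_*-1\le r\le t+\bar t$, then $w_r\lesssim w_t$ entrywise.*
- **(c)** *If $y$ is reachable from $x$, then $\bar t^{\,\mathrm{dist}(x,y)}w_t(x)\lesssim w_t(y)$ for $t>0$.*
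- **(d)** *For any function $g$ and $0\le r\le r'\le r+t_*+1$,*
$$\mathbb E\big(g(\xi_r)-g(\xi_{r'})\big)^2\lesssim\int_r^{r'}\sum_{x\ne y}w_u(x)Q(x,y)\big(g(x)-g(y)\big)^2du.$$

**Lemma 4 (Reverse data processing with a cutoff).** *Let $\zeta\in(0,1]$ and $\tau(s)-\frac12\le\tau(t)\le\tau(s)$. Uniformly in $m$ and $v$,*
$$F_{(s-t_*)_+}-F_s\lesssim\frac{\bar s\,\kappa_t}\zeta+\sum_{x\in[S]}\frac{\min\{\zeta,m_x\}}{m_x^2}v_x^2.$$
*If no data token can reach a different one, the right side can be replaced by $\bar s\kappa_t$.*

Define $\chi$ on $[0,1]$ by $\chi(1)=\chi'(1)=0$ and $\chi''(z)=\min\{\zeta,z\}/z^2$. Then
$$0\le\chi\le\chi(0)=\int_0^1z\chi''(z)\,dz=\zeta\log(e/\zeta).$$
Put $\Xi(m)=\sum_x\chi(m_x)$. Average Lemma 4 over $t\in[s^-,s]$. This interval has length $\gtrsim h\bar s$, and $\kappa_t$ integrates over it to $F_{s^-}-F_s$. We obtain
$$\phi_{(s-t_*)_+}-\phi_s\preceq\frac C{h\zeta}(\phi_{s^-}-\phi_s)+C\,\Xi.$$
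Apply $J_s$ and integrate. The integral of $J_s(\Xi)$ telescopes to at most $dS\chi(0)$. By (3) and (4),
$$\mathcal I_0\le C'\Big[\frac{\mathbb E\,\mathcal E(\mathcal T)}{h\zeta}+d\zeta\log(e/\zeta)\Big].\tag{7}$$

Choose $\zeta=c\,(\mathcal I_0/d)/\log(e+d/\mathcal I_0)$. For small $c$ this is at most $1$, because $\mathcal I_0/d\le\log|\mathcal A|$. Moreover,
$$d\zeta\log(e/\zeta)\le c\,(3+\log(1/c))\,\mathcal I_0.$$
For sufficiently small $c$, the last term of (7) contributes at most $\mathcal I_0/2$. This proves the first claim. The second follows in the same way from the last sentence of Lemma 4. ∎

For Corollary 1, apply Proposition 1 with $L=\log(12d\log S/\varepsilon)$ and $h=\min\{1,\varepsilon/(4\mathcal I_0)\}$. This uses $O(L(1+\mathcal I_0/\varepsilon))$ steps, which suffices if $\mathcal I_0\le\varepsilon$. Otherwise Theorem 1 gives $\mathcal I_0^2\lesssim dN\varepsilon\log(e+d/\varepsilon)$, and the claim follows. ∎

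## Appendix D: Proofs of Theorems 2 and 3

All constants here are universal.

**Lemma 5 (Overlap inequality).** *Let $V$ be obtained from $U$ by processing coordinates independently. Let $W$ be obtained from $V$ by independently replacing each coordinate, with probability $\theta$, by a fresh draw from $\pi$. Then*
$$\theta\,\mathcal I(U)\le4\,\mathcal I(V)+3\,\mathrm{TC}(U\mid W).$$

In this appendix we index noise by $u=e^t-1$. Write $Y_u=X_t$ and $\varphi_u=\phi_t$, and index $M_i,\widetilde M_i$ by $u$ as well. Put $K_u=-u\,\partial_u\varphi_u$.

The Hessians of $\varphi_u$ and $K_u$ are diagonal. Their entries at $a\in[S]$ are
$$g(u)=\frac1{(1+u)(m_a+u\pi_a)},\qquad k(u)=g(u)\Big[\frac u{1+u}+\frac{u\pi_a}{m_a+u\pi_a}\Big].$$
Let $\nu(du)$ be the nonnegative measure $J_t(K_u)\,dt$, expressed in the variable $u$. Let $D$ be its total mass.

The function $g$ is convex in $u$, so $g(e^{-h/2}u)-g(u)\ge(1-e^{-h/2})k(u)\ge hk(u)/3$. By (4),
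$$\mathbb E\,\mathcal E(\mathcal T)\ge hD/6.\tag{8}$$
Also, $1-AB\le(1-A)+(1-B)$ for $A,B\in[0,1]$. Thus, for $0\le r\le u$,
$$g(r)-g(u)\le\frac{g(r)}{g(u)}k(u)=\frac{1+u}{1+r}\cdot\frac{m_a+u\pi_a}{m_a+r\pi_a}\,k(u).\tag{9}$$
When $r>0$, the last fraction is at most $u/r$. Fix $\zeta\in(0,1/4]$.

**Step 1: two direct estimates.** Let $0<r\le1$. Apply (3) to $Y_r$ with $t_*=\log2$. At level $u$, the earlier level in (3) is $r'=\max\{r,(u-1)/2\}$. Since $(1+u)/(1+r')\le2$ and $u/r'\le3/r$, (9) gives
$$\mathcal I(Y_r)\le6D/r.\tag{10}$$
For $\zeta\le r\le1$, Lemma 1 and (9) give
$$\mathrm{TC}(Y_\zeta\mid Y_r)\le\frac2\zeta\int_0^ru\,\nu(du).\tag{11}$$

**Step 2: gaining the logarithm.** For $r\in[\sqrt\zeta,1]$ we have $\zeta\le r/2$. Apply Lemma 5 to $(Y_\zeta,Y_{r/2},Y_r)$, for which $\theta=r/(2+2r)\ge r/4$. By (10) and (11),
$$\mathcal I(Y_\zeta)\le\frac{192D}{r^2}+\frac{24}{\zeta r}\int_0^ru\,\nu(du).$$
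Integrate against $dr/r$ over $[\sqrt\zeta,1]$. The first term contributes at most $96D/\zeta$. The second contributes at most $24D/\zeta$, since $u\int_u^\infty r^{-2}dr=1$. Hence
$$\mathcal I(Y_\zeta)\le\frac{240D}{\zeta\log(1/\zeta)}.\tag{12}$$

**Step 3: returning to the data.** For $\lambda>0$, let $\chi_\lambda(z)=z\log(z/\lambda)-z+\lambda$ when $z<\lambda$, and $\chi_\lambda(z)=0$ otherwise. Put $\chi_0=0$. Define
$$\Xi(m)=\sum_{a\in[S]}\chi_{\zeta\pi_a}(m_a),\qquad R_\zeta=\sum_i\mathbb E\,\Xi(M_i(0)).$$
The function $\Xi$ is convex with values in $[0,\zeta]$, so $R_\zeta\le d\zeta$. Under Assumption 1, $R_\zeta=0$ whenever $\zeta\le\beta$.

Let $u\le2\zeta$. If $m_a\ge\zeta\pi_a$, then (9) gives $g(0)-g(u)\le5k(u)$. Otherwise $g(0)-g(u)\le1/m_a=\chi_{\zeta\pi_a}''(m_a)$. Therefore
$$\varphi_0-\varphi_u\preceq5K_u+\Xi.\tag{13}$$

Define
$$\Delta_r(\Phi)=\sum_i\mathbb E\big[\Phi(M_i(r))-\Phi(\widetilde M_i(r))\big].$$
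By Jensen's inequality, $\Delta_r$ respects $\preceq$, and $\Delta_r(\Xi)\le R_\zeta$. By (2), $\Delta_r(K_r)=-r\,\partial_r\mathcal I(Y_r)$. Hence some $r\in[\zeta,2\zeta]$ satisfies $\Delta_r(K_r)\le\mathcal I(Y_\zeta)/\log2$. Fix this $r$.

Because the noise acts independently on coordinates,
$$\begin{aligned}
\mathcal I_0-\mathcal I(Y_r)&=2\,\mathbb E_BH(X_0^B\mid Y_r^B)-H(X_0\mid Y_r)\\
&\le\sum_i\mathbb E_BH(X_0^i\mid Y_r^{B\cup\{i\}})-H(X_0\mid Y_r)\\
&=\mathrm{TC}(X_0\mid Y_r)+\Delta_r(\varphi_0-\varphi_r).
\end{aligned}$$
The last line uses, for $i\notin A$, the identity
$$H(X_0^i\mid Y_r^i,Y_r^A)=H(Y_r^i\mid X_0^i)-\mathbb E(\varphi_0-\varphi_r)\big(\mathbb P(X_0^i=\cdot\mid Y_r^A)\big).$$

By Lemma 1 and (13), $\mathrm{TC}(X_0\mid Y_r)\le5D+R_\zeta$. By (13) and the choice of $r$,
$$\Delta_r(\varphi_0-\varphi_r)\le\frac5{\log2}\mathcal I(Y_\zeta)+R_\zeta.$$
Since $\mathcal I(Y_r)\le\mathcal I(Y_\zeta)$, we conclude from (12) that
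$$\mathcal I_0\le9\,\mathcal I(Y_\zeta)+5D+2R_\zeta\le\frac{2200D}{\zeta\log(1/\zeta)}+2R_\zeta.$$

For Theorem 2, take $\zeta=\alpha/4$, so that $2R_\zeta\le\mathcal I_0/2$. For Theorem 3, take $\zeta=\beta/4$, so that $R_\zeta=0$. In both cases (8) completes the proof. ∎

## Appendix E: Proof of Theorem 4

Regard $\{a,b\}$ as the vocabulary and all other states as auxiliary. The data consist of $d/2$ independent copies of a pair $(V,Z)$, where $V$ is uniform on $\{a,b\}$ and
$$\mathbb P(Z=a\mid V=a)=\rho,\qquad\mathbb P(Z=a\mid V=b)=2\rho.$$
Bayes' rule gives claim 2. Negative binary entropy has second derivative $\asymp1/\rho$ on $[\rho,2\rho]$, so $I(V;Z)\asymp\rho$. A random split separates a pair with probability $1/2$. Thus $\mathcal I_0=\frac d4I(V;Z)\asymp d\rho$.

The posterior $M(r)$ of $Z$ given $V_r$ puts mass $z_r=\rho(1+\mathbb P(V=b\mid V_r))$ on $a$. Let
$$\sigma(r)=\mathbb E\,\mathrm{Var}(\mathbf 1\{V=b\}\mid V_r).$$
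This function is nondecreasing, and $\sigma(r)\le\mathbb P(V_r\ne V)\lesssim\bar r$. For $t<s$, the martingale property gives $\mathbb E(z_t-z_s)^2=\rho^2(\sigma(s)-\sigma(t))$.

Consider $m=ze_a+(1-z)e_b$, with $z\in[\rho,2\rho]$, and $v=e_a-e_b$. We have $F_r\le F_0\le2/\rho$. Since $\mathrm{dist}(b,y)\le1+\mathrm{dist}(a,y)$, Lemma 3(a) gives, for $r\le1$,
$$F_r\le2\sum_y\frac{P_r(a,y)^2}{P_r(b,y)}\lesssim\frac1r.$$
As $F_r$ is nonincreasing, $F_r\lesssim1/(\rho+\bar r)$ for all $r$. Lemma 3(c) and $(f(x)-f(y))^2\le2f(x)^2+2f(y)^2$ give $\kappa_r\lesssim F_r/\bar r$.

On an interior step $[t,s]$, we have $\int_t^sdr/\bar r\le h$ and $\bar t\ge\bar s/e$. Consequently $F_t-F_s\lesssim h/(\rho+\bar s)$. By (5) and Taylor's formula, one pair contributes
$$\begin{aligned}
I(V_t;Z_t\mid V_s,Z_s)&=\mathbb E(\phi_t-\phi_s)(M(t))-\mathbb E(\phi_t-\phi_s)(M(s))\\
&\lesssim h\rho^2\,\frac{\sigma(s)-\sigma(t)}{\rho+\bar s}.
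\end{aligned}$$
Summing over interior steps and integrating by parts bounds the total, up to a constant, by
$$h\rho^2\int_0^\infty\frac{d\sigma(r)}{\rho+\bar r}\lesssim h\rho^2\Big(1+\int_0^1\frac{r\,dr}{(\rho+r)^2}\Big)\lesssim h\rho^2\log(1/\rho).$$
Errors add over the independent pairs.

It remains to bound (6). We have $t_1\le e^{1-L}$, so Fano's inequality gives $H(X_0^i\mid X_{t_1}^i)\lesssim e^{-L/2}$. Also $t_{N-1}\ge L-1$. Each period of length $t_*$ replaces a token by an independent draw from $\pi$ with probability $1/2$. Hence $I(X_0^i;X_{t_{N-1}}^i)\lesssim2^{-L/t_*}$. This proves claim 3. ∎

## Appendix F: Proofs of Supporting Lemmas

### F.1 Proof of Lemma 1

For any $r,s$, we have $H(X_r^i\mid X_s^{-i})=-\mathbb E\phi_r(M_i(s))$. Give each coordinate its own time and differentiate the joint entropy in one time variable at a time. This gives
$$\frac d{ds}H(X_s)=\sum_i\mathbb E\psi_s(M_i(s)).\tag{14}$$
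The chain rule and $H(X_s\mid X_t)=\sum_iH(X_s^i\mid X_t^i)$ give
$$\mathrm{TC}(X_t\mid X_s)=\sum_i\mathbb E(\phi_s-\phi_t)(M_i(s))+H(X_s)-H(X_t).$$
Differentiate in $s$. The terms from $\partial_s\phi_s$ cancel (14), leaving $J_s(\phi_t-\phi_s)$. The expression vanishes at $s=t$ and is continuous on $[t,\infty]$. Integration proves the lemma. ∎

### F.2 Proof of Lemma 2

Apply (14) to $X_t^B$ and average over $B$. Since each coordinate belongs to $B$ with probability $1/2$,
$$\frac d{dt}\,2\,\mathbb E_BH(X_t^B)=\sum_i\mathbb E\psi_t(\widetilde M_i(t)).$$
This proves (2).

Write $P_{t_*}=\frac12\mathbf 1\pi^\top+\frac12K$, where $K$ is a stochastic matrix. Given $(B,X_t^{B\setminus\{i\}})$, apply $K$ to the observed coordinates and fill the other coordinates $j\ne i$ with independent draws from $\pi$. The result has the same joint law with $X_0$ as $X_{t+t_*}^{-i}$. By Jensen's inequality,
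$$\mathbb E\psi_t(\widetilde M_i(t))\ge\mathbb E\psi_t(M_i(t+t_*)).$$
Hence $-\partial_t\mathcal I(X_t)\le\int_t^{t+t_*}J_s(\psi_t)\,ds$.

Integrate this inequality, use $\mathcal I(X_\infty)=0$, and exchange the integrals. For $0<r<s$, smoothness gives $\int_r^sJ_s(\psi_t)\,dt=J_s(\phi_r-\phi_s)$. For $r=0$ the left side is at most the right side, by monotone convergence and convexity of $\phi_0-\phi_{r'}$ for $r'>0$. This proves (3).

For the reserved mask, $\widetilde M_i(t)$ and $M_i(t+\log2)$ have the same law. Also $\psi_t-e^{-t}\phi_0$ is constant in $m$. Every step is then an equality. ∎

### F.3 Proof of Lemma 3

**(a)** The ratio $P_t(x,y)/t^{\mathrm{dist}(x,y)}$ is continuous and positive on $(0,2]$. The exponential series shows that it has a positive finite limit at $0$.

**(b)** Let $R$ be the largest exit rate. For $r\le t$, we have $w_t\ge e^{-R(t-r)}w_r$. For $t\le r\le t+\bar t$ and $t\le1$, part (a) gives $P_r\lesssim P_t$. For such $r$ and $t\ge1$, it gives $P_r=P_{r-t+1}P_{t-1}\lesssim P_1P_{t-1}=P_t$.

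**(c)** By (b), $w_t(x)P_{\bar t}(x,y)\le w_{t+\bar t}(y)\lesssim w_t(y)$. Now apply (a).

**(d)** Put $\Gamma(x)=\sum_{y\ne x}Q(x,y)(g(x)-g(y))^2$. By Dynkin's formula, $g(\xi_{r'})-g(\xi_r)$ is the sum of $\int_r^{r'}Qg(\xi_u)\,du$ and a martingale increment with second moment $\int_r^{r'}\mathbb E\Gamma(\xi_u)\,du$. Since $(Qg)^2\le R\Gamma$, Cauchy–Schwarz proves the claim. ∎

### F.4 Proof of Lemma 4

Since $\tau'(u)\ge\max\{1,1/u\}$, we have $s-t\le1/2$ and $s\le e^{1/2}t$. In particular, $s\le t+\bar t$. Put $g=f_t$. Conditional expectation minimizes squared error, so (1) and Lemma 3(b,d) give
$$F_t-F_s\le\mathbb E\big(g(\xi_t)-g(\xi_s)\big)^2\lesssim\bar s\,\kappa_t.$$

Let $r=s-t_*$ if $s-t_*\ge1$, and let $r=0$ otherwise. Then $F_{(s-t_*)_+}\le F_r$, and it remains to bound $F_r-F_t$. We have $0\le t-r\le(t_*+1)\bar s$. By Lemma 3(b,d),
$$G:=\mathbb E\big(g(\xi_r)-g(\xi_t)\big)^2\lesssim\bar s\,\kappa_t.$$
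With $\delta=f_r-g$, identity (1) gives
$$F_r-F_t\le2G+2\sum_xw_r(x)\delta(x)^2.\tag{15}$$

Regard $w_r\delta$ as a row vector and put $z=(w_r\delta)P_{t-r}$. Since $(w_rf_r)P_{t-r}=w_tg$,
$$z(y)=\mathbb E\big[(g(\xi_t)-g(\xi_r))\mathbf 1\{\xi_t=y\}\big].$$
Cauchy–Schwarz gives $z(y)^2\le w_t(y)G$. The inverse matrix $e^{-(t-r)Q}$ has bounded entries, and its $(y,x)$ entry vanishes unless $x$ is reachable from $y$. Therefore
$$\big(w_r(x)\delta(x)\big)^2\lesssim G\sum_{y:\ x\text{ reachable from }y}w_t(y).\tag{16}$$

**Case $r\ge1$.** For each $y$ in (16), Lemma 3(c) gives $w_t(y)\lesssim w_t(x)$. A bounded number of applications of Lemma 3(b) gives $w_t(x)\lesssim w_r(x)$. Hence the sum in (15) is $\lesssim G$.

**Case $r=0$.** Now $w_r=m$. If $m_x\ge\zeta$, then (16) gives $m_x\delta(x)^2\lesssim G/\zeta$. If $0<m_x<\zeta$, use
$$m_x\delta(x)^2\le2v_x^2/m_x+2m_xg(x)^2.$$
The first term has the required form. For the second, Jensen's inequality gives
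$$m_xg(x)^2\le\sum_{y\in[S]}\frac{m_xm_yP_t(y,x)}{w_t(x)}\cdot\frac{v_y^2}{m_y^2}.$$
We have both $w_t(x)\ge m_yP_t(y,x)$ and $w_t(x)\gtrsim m_x$. The first fraction is therefore $\lesssim\min\{\zeta,m_y\}$. This proves the general bound.

If no data token can reach a different one, then $f_t(x)=v_x/m_x=f_0(x)$ for every $x\in[S]$. The sum in (15) then vanishes when $r=0$, which proves the last claim. ∎

### F.5 Proof of Lemma 5

For $A,A'\in\{U,V,W\}$, write $[A,A']=\mathbb E_BI(A^B;A'^{B^c})$. This bracket is symmetric, and further noise in either argument cannot increase it. Put $T=\mathrm{TC}(U\mid W)$. For every $B$,
$$I(U^B;V^{B^c}\mid W)\le I(U^B;U^{B^c}\mid W)\le T.$$
Expand both conditional informations by (5) and drop the nonnegative term $[W,W]$. Using $[U,W]\le[U,V]$ and $[W,V]\le\mathcal I(V)$, we obtain
$$\mathcal I(U)\le2[U,V]+T,\qquad[U,V]-[U,W]\le T+\mathcal I(V).\tag{17}$$

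We next use the standard submodularity argument behind Han's and Shearer's inequalities. Fix $B$, and let $C_p$ contain each element of $B^c$ independently with probability $p$. By submodularity of entropy, both $f(p)=\mathbb EH(V^{C_p})$ and $\mathbb EH(V^{C_p}\mid U^B)$ are concave in $p$. Both vanish at $0$. Hence
$$\mathbb E\,I(U^B;V^{C_p})\le p\,I(U^B;V^{B^c})+f(p)-pf(1).$$
The function $f(p)-pf(1)$ is concave and vanishes at $0$ and $1$. It is therefore at most twice its value at $1/2$, and
$$2f(1/2)-f(1)=\mathcal I(V^{B^c})\le\mathcal I(V).$$

For $p=1-\theta$, the vector $W^{B^c}$ can be simulated from $(C_p,V^{C_p})$. Averaging over $B$ gives
$$[U,W]\le(1-\theta)[U,V]+\mathcal I(V).$$
Together with the second inequality in (17), this yields $\theta[U,V]\le T+2\mathcal I(V)$. The first inequality in (17) now gives $\theta\,\mathcal I(U)\le3T+4\mathcal I(V)$. ∎
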